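# Optimal convex approximations and approximability thresholds for totally unimodular integer recourse models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study totally unimodular (TU) integer recourse models whose right-hand side has independent, integrable components. For arbitrary marginal distributions, we determine exactly how far the recourse function can be from convex, over recourse matrices of all sizes with prescribed bounds on the dual multipliers. The answer is a number $\Theta$, given by expectations of half-periodic square waves, and an explicit continuous recourse model yields solutions with optimality gap at most $\Theta$. For fixed marginals and a polytope as first-stage feasible region, $\Theta$ is also a computational threshold: a gap of $\Theta+\varepsilon$ is achievable in randomized polynomial time, and a gap of $\Theta-\varepsilon$ is not, unless NP = RP. It follows that smoothness of the densities cannot improve the order of bounds that hold for TU models of all sizes. For simple integer recourse with a convex first-stage region it can. There we bound the optimality gap of the shifted LP-relaxation by the total variation of the density or of its first or second derivative, with constants that no polynomial-time algorithm can lower unless P = NP.

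**Keywords** Stochastic integer programming · Convex approximations · Error bounds · Hardness of approximation

## 1 Introduction

We study the two-stage recourse model

$$\eta^*:=\inf\{cx+Q(Tx):x\in X\subset\mathbb R_+^{n_1}\},\tag{1}$$

with recourse function and value function

$$Q(z):=\mathbb E[v(\omega-z)],\qquad v(s):=\min\{qy:Wy\ge s,\ y\in Y\},\qquad z,s\in\mathbb R^m.$$

The decision $x$ is fixed before the random vector $\omega$ is observed, and $y$ then covers the shortfall. The set $Y$ consists of the vectors in $\mathbb R_+^{n_2}$ that are integer in prescribed coordinates. We speak of totally unimodular (TU) integer recourse if $Y=\mathbb Z_+^{n_2}$ and $W$ is TU, and of simple integer recourse (SIR) if moreover $W=I_m$. The *optimality gap* of $x\in X$ is $cx+Q(Tx)-\eta^*$. We always assume the following.

- (i) The data $q$ and $W$ are rational.
- (ii) The value $v(s)$ is finite for every $s$.
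- (iii) Every $\omega_i$ has a finite mean.

Integrality makes $Q$ nonconvex. A line of research begun by van der Vlerk (1995) replaces $Q$ by a convex function and bounds the resulting error. It has produced the $\alpha$-approximations (van der Vlerk 2004; Klein Haneveld et al. 2006), the shifted LP-relaxation (Romeijnders et al. 2016b), and versions for general mixed-integer recourse (Romeijnders et al. 2016a; van der Laan and Romeijnders 2021). For TU models, the bounds of Romeijnders et al. (2015, 2016b) are weighted sums of the total variations of the densities of the $\omega_i$.

The bound for the shifted LP-relaxation is attained by certain piecewise constant densities, but it can be far above the errors found in experiments (Romeijnders et al. 2017). Van der Laan, Romeijnders and van der Vlerk (2018) therefore brought in the total variations of derivatives of the density. For SIR, the first derivative gains them up to a factor of three, and they propose TU models as the next case. Kryeziu (2026) gives variation bounds for general residuals on boxes, with constants that are sharp over all residuals and densities.

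Two questions remain. For a *given* distribution, what is the best guarantee that a convex approximation can offer? And could another efficient method offer a better one? The #P-hardness results for stochastic programs (Dyer and Stougie 2006; Hanasusanto et al. 2016) do not answer the second question, since they concern exact or very accurate solutions.

We answer both questions for TU models with independent $\omega_i$ and arbitrary marginals, discrete ones included. The answer is a worst case over recourse matrices of all sizes with prescribed bounds on the dual multipliers, and it is a single explicit number $\Theta$.

- A new continuous recourse approximation $\bar Q$ satisfies $0\le\bar Q-Q\le\Theta$, and no convex approximation can keep the error in a shorter interval for all these models (Theorem 2).
- For fixed marginals and a polytope $X$, every gap above $\Theta$ can be guaranteed in randomized polynomial time. No gap below $\Theta$ can, unless NP = RP (Theorem 3).

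The formula for $\Theta$ settles the role of smoothness. Let all marginals have the same distribution, with standard deviation $\sigma\ge1$, and let the maximal dual multipliers sum to one. Then the best guarantee is at least of order $1/\sigma$, whatever the distribution. For smooth unimodal densities of growing scale, it is asymptotically half the known guarantee (Theorem 4). In particular, the factor of three does not extend to TU models. Large gains come instead from the shape of the dual polytope: for activity networks with normal durations, our bound improves on the known one by an unbounded factor (Example 1).

SIR models behave differently. If $X$ is convex, higher-order total variations improve the *order* of the optimality gap of the shifted LP-relaxation, from $1/\sigma$ to $1/\sigma^3$ for normal distributions. The constants in these bounds are optimal among polynomial-time algorithms unless P = NP (Theorem 6).

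Section 2 recalls the known bounds. Section 3 constructs $\bar Q$ and proves the main theorems. Section 4 applies them to smooth densities, the shifted LP-relaxation and SIR models, and Sect. 5 concludes.

## 2 Total variation bounds and nonconvexity

Under our assumptions, $\Lambda:=\{\lambda\in\mathbb R^m_+:\lambda W\le q\}$ is a nonempty polytope, and the LP-relaxation of $v$ is

$$v_{LP}(s)=\max\{\lambda s:\lambda\in\Lambda\}.$$

Put $\lambda_i^*:=\max\{\lambda_i:\lambda\in\Lambda\}$ and let $e$ be the all-one vector. Thus $\lambda_i^*$ is the LP cost of a unit shortfall in row $i$ alone. The cost of a unit shortfall in all rows at once is $v_{LP}(e)\le\sum_i\lambda_i^*$.

Write $\lceil x\rceil_\alpha:=\lceil x-\alpha\rceil+\alpha$, componentwise for vectors. In a TU model $v(s)=v_{LP}(\lceil s\rceil)$, so

$$Q(z)=\mathbb E[v_{LP}(\lceil\omega\rceil_z-z)].\tag{2}$$

The *shifted LP-relaxation* is $\hat Q(z):=\mathbb E[v_{LP}(\omega+e/2-z)]$. We write $|\Delta|f$ for the total variation of a function $f$ on $\mathbb R$.

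**Theorem 1** (Romeijnders et al. 2016b) *In a TU integer recourse model with independent $\omega_i$ that have densities $f_i$ of bounded variation,*

$$\|Q-\hat Q\|_\infty\le\frac12\sum_{i=1}^m\lambda_i^*\,h(|\Delta|f_i),$$

*where $h(t)=t/8$ for $t\le4$ and $h(t)=1-2/t$ for $t\ge4$.*

We use this theorem only for comparison. For one SIR row with $q=1$, van der Laan et al. (2018) multiply the bound $|\Delta|f/16$ by a factor in $(1/3,1)$, which tends to $1/3$ as $|\Delta|f'/|\Delta|f\to0$.

Uniform bounds give guarantees for decisions. If $a\le Q-\tilde Q\le b$, then every minimizer of $cx+\tilde Q(Tx)$ over $X$ has optimality gap at most $b-a$. The smallest possible $b-a$ for a convex $\tilde Q$ is the following quantity (Aubin and Ekeland 1976; see also Udell and Boyd 2016).

**Definition 1** The *nonconvexity* of $Q$ is

$$\rho(Q):=\sup\Big\{Q\Big(\sum_l\theta_lz_l\Big)-\sum_l\theta_lQ(z_l)\Big\},$$

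where the supremum is over all finite convex combinations.

Equivalently, $\rho(Q)=\|Q-\operatorname{conv}Q\|_\infty$, where $\operatorname{conv}Q$ is the greatest convex minorant. The uniform distance from $Q$ to the convex functions is $\rho(Q)/2$. Taking products of convex combinations shows that a sum of functions of separate variables has nonconvexity at least the sum of their nonconvexities.

We need three standard facts. The function $Q$ is nonincreasing, it is lower semicontinuous (Schultz 1993), and $Q(z)-v_{LP}(-z)$ is bounded because $v-v_{LP}$ is (Cook et al. 1986). For TU models, all three follow directly from (2).

## 3 Optimal bounds for totally unimodular integer recourse

Section 3.1 defines the approximation, and Sect. 3.2 provides the tool for bounding its error. Section 3.3 constructs the extremal models. Section 3.4 turns nonconvexity into computational hardness. The main results follow in Sect. 3.5.

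### 3.1 Half-periodic square waves

A *square wave* is a function $\chi=\lceil\cdot\rceil_\alpha-\lceil\cdot\rceil_\beta$ on $\mathbb R$. Only $\alpha$ and $\beta$ modulo one matter, so we may take $\theta:=\beta-\alpha\in[0,1)$. Then $\chi=1-\theta$ on $(\alpha,\beta]+\mathbb Z$ and $\chi=-\theta$ elsewhere. Square waves have period one and mean zero, and they satisfy $|\chi|\le1$. Their negatives and translates are again square waves.

**Definition 2** Let $F$ be a distribution function with quantile function $F^{-1}$. Its *discrepancy profile* is

$$\delta_F(p):=\sup_\chi\int_{1-p}^1\chi(F^{-1}(u))\,du,\qquad p\in[0,1],$$

where $\chi$ ranges over the square waves. Let $D_F$ be the least concave majorant of $\delta_F$, and put $\tau(F):=\max\delta_F=\max D_F$.

The profile is nonnegative and 1-Lipschitz, and $\delta_F(0)=0$. It does not change when the distribution is translated.

*Remark 1* If $\omega$ has distribution $F$ and $p=\mathbb P(\omega>t)$, then the integral equals $\mathbb E[\chi(\omega)1_{\{\omega>t\}}]$, the expectation of a half-periodic function. If $F$ has a density $f$, then $\delta_F(p)$ is the discrepancy from uniformity of $x\mapsto\sum_{k\ge0}f(t+x+k)$ on $[0,1]$. This function is the half-packed density of van der Laan et al. (2018).

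Let $F$ have a finite mean. The functions

$$A_\alpha(p):=\int_{1-p}^1\lceil F^{-1}(u)\rceil_\alpha\,du$$

are concave on $[0,1]$. Let $\bar A$ be the least concave majorant of $\sup_\alpha A_\alpha$. Using right derivatives, define

$$\xi_F(u):=\bar A'(1-u),\qquad\zeta_F(u):=D_F'(1-u),\qquad u\in(0,1).$$

**Lemma 1** *The functions $\xi_F$ and $\zeta_F$ are nondecreasing and integrable. For all $\alpha\in\mathbb R$ and $p\in[0,1]$,*

$$0\le\int_{1-p}^1\big(\xi_F(u)-\lceil F^{-1}(u)\rceil_\alpha\big)\,du\le D_F(p)=\int_{1-p}^1\zeta_F(u)\,du.$$

*Proof* Each $A_\alpha-A_0$ is 1-Lipschitz, so $\sup_\alpha A_\alpha$ is continuous. The least concave majorant of a continuous function on $[0,1]$ is continuous and has the same values at the endpoints. Hence $\bar A$ and $D_F$ are continuous, concave and zero at $0$, and so they are the integrals of their nonincreasing derivatives.

It remains to show that $A_\alpha\le\bar A\le A_\alpha+D_F$. The first inequality holds by definition. For every $\beta$ we have $A_\beta\le A_\alpha+\delta_F\le A_\alpha+D_F$. The last function is concave, so it majorizes $\bar A$. □

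**Definition 3** Let the $\omega_i$ be independent, and let $\xi_i,\zeta_i$ be the above functions for the distribution of $\omega_i$. For $U$ uniform on $(0,1)^m$, put $\xi:=(\xi_i(U_i))_i$ and $\zeta:=(\zeta_i(U_i))_i$. The *envelope approximation* of $Q$ is

$$\bar Q(z):=\mathbb E[v_{LP}(\xi-z)].$$

This is a continuous recourse function with the original $q$ and $W$. An $\alpha$-approximation uses the right-hand side $\lceil\omega_i\rceil_\alpha$ for one fixed $\alpha$. We use the least upper bound of all these random variables in the increasing convex order; see Müller and Scarsini (2006) for such least upper bounds.

### 3.2 Comparison of tail integrals

Fix an ordering of the vertices of $\Lambda$, and let $\lambda(s)$ be the first vertex that is optimal for $v_{LP}(s)$. Optimality gives $(\lambda(s)-\lambda(s'))(s-s')\ge0$, so $\lambda_i(s)$ is nondecreasing in $s_i$. This monotonicity also underlies the bounds of Romeijnders et al. (2015, 2016b). The vector $g$ in the next lemma lets us use the whole polytope $\Lambda$, and not only the numbers $\lambda_i^*$.

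**Lemma 2** *Let $U$ have density $f$ on $\mathbb R^m$ or on $(0,1)^m$. Let $a=(a_i(U_i))_i$, $b=(b_i(U_i))_i$ and $g=(g_i(U))_i$ be integrable random vectors, where each function $a_i$ is nondecreasing. Suppose that for every $i$, almost every $u_{-i}$ and every $t$,*

$$\int_{u_i>t}\big(a_i(u_i)-b_i(u_i)-g_i(u)\big)f(u)\,du_i\le r_i(u_{-i}),$$

*where $r_i\ge0$. Then, for every $z$,*

$$\mathbb E[v_{LP}(a-z)]-\mathbb E[v_{LP}(b-z)]\le\mathbb E[v_{LP}(g)]+\sum_i\lambda_i^*\int r_i(u_{-i})\,du_{-i}.$$

*Proof* Let $\lambda=\lambda(a-z)$. Then

$$v_{LP}(a-z)-v_{LP}(b-z)\le\lambda(a-b)\le v_{LP}(g)+\sum_i\lambda_i\,(a_i-b_i-g_i).$$

For fixed $u_{-i}$, the multiplier $\lambda_i$ is a nondecreasing function of $u_i$ with finitely many values, all in $[0,\lambda_i^*]$. Almost everywhere it therefore equals $\sum_lc_l1_{\{u_i>t_l\}}$, with $t_l\ge-\infty$, $c_l\ge0$ and $\sum_lc_l\le\lambda_i^*$. Integrate the $i$th term against $f$, first over $u_i$ using the hypothesis, and then over $u_{-i}$. □

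### 3.3 Extremal recourse structures

For integers $1\le k\le m$, consider

$$v(s)=\frac1m\min\Big\{ky_0+\sum_{i=1}^my_i:\ y_0+y_i\ge s_i\ \ (i=1,\dots,m),\ \ y\in\mathbb Z_+^{m+1}\Big\}.\tag{3}$$

One resource $y_0$ serves all rows, and $y_i$ tops up row $i$. The matrix $[e\ \ I_m]$ is TU, and

$$\Lambda=\Big\{\lambda:\ 0\le\lambda_i\le1/m,\ \sum_i\lambda_i\le k/m\Big\}.$$

Hence $\sum_i\lambda_i^*=1$ and $v_{LP}(e)=k/m$. Also, $mv(s)$ is the sum of the $k$ largest numbers $\lceil s_i\rceil^+$; this representation of such sums is well known (Ogryczak and Tamir 2003).

An optimal $y_0$ is a rounded sample quantile of the $s_i$. For large $m$ that quantile is almost deterministic, so the noise no longer smooths out the rounding.

**Lemma 3** *In model (3), let the $\omega_i$ be independent with distribution $F$, and put $p=k/m$. Then*

$$\rho(Q)\ge\delta_F(p)-\sqrt{p(1-p)/m}.$$

*Proof* Write $\omega_i=F^{-1}(U_i)$ with independent uniform $U_i$. Let $I$ index the $k$ largest $U_i$, and put $R(\alpha):=m^{-1}\mathbb E\sum_{i\in I}\lceil\omega_i\rceil_\alpha$. The function $R$ has period one. As the integer $N$ tends to infinity, dominated convergence gives

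$$Q((\alpha-N)e)=\frac1m\mathbb E\sum_{i\in I}\big(\lceil\omega_i\rceil_\alpha-\alpha+N\big)^+=p(N-\alpha)+R(\alpha)+o(1).$$

Let $\chi=\lceil\cdot\rceil_\alpha-\lceil\cdot\rceil_\beta$ with $\beta-1<\alpha\le\beta$. The point $(\alpha-N)e$ is a convex combination of $(\beta-1-N)e$ and $(\beta-N)e$. The affine terms cancel in Definition 1, so

$$\rho(Q)\ge R(\alpha)-R(\beta)=\frac1m\mathbb E\sum_{i\in I}\chi(\omega_i).$$

If we replace $I$ by $I':=\{i:U_i>1-p\}$, the right-hand side becomes $\int_{1-p}^1\chi(F^{-1}(u))\,du$. One of $I$ and $I'$ contains the other, and $|I'|$ is binomial with mean $k$. The replacement therefore changes the value by at most

$$m^{-1}\mathbb E\big||I'|-k\big|\le\sqrt{p(1-p)/m}.$$

Take the supremum over $\chi$. □

### 3.4 From nonconvexity to hardness

In this subsection $Q$ is any fixed mixed-integer recourse function, not necessarily TU. An instance of problem $\mathcal P(Q)$ consists of a nonempty polytope $X$ given by rational inequalities, a rational vector $c$, and rational matrices $T_1,\dots,T_N$. The objective is to minimize

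$$cx+\frac1N\sum_{l=1}^NQ(T_lx),\qquad x\in X.$$

This is model (1) with $N$ independent copies of the second stage, each with costs $q/N$.

We use the hardness of Label Cover (Arora et al. 1998; Raz 1998) in the following form. An instance is a bipartite graph with sides $V$ and $V'$, in which all vertices of $V$ have the same positive degree. Each edge $uu'$ carries a map $\pi_{uu'}:\Sigma\to\Sigma$ on a finite label set $\Sigma$. A labeling of the vertices *satisfies* the edge if $\pi_{uu'}$ sends the label of $u\in V$ to that of $u'\in V'$. For every $\nu\in(0,1)$ there is a $\Sigma$ for which it is NP-hard to distinguish between two cases: some labeling satisfies all edges, or no labeling satisfies more than a fraction $\nu$ of them.

Encoding such games by polytopes goes back to Bellare and Rogaway (1995). Linear consistency constraints are combined with averages over independent random variables in, for example, Guruswami et al. (2016).

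**Proposition 1** *Fix $Q$ and a number $\gamma\ge0$.*

*(i) If $\gamma>\rho(Q)$, then a polynomial-time algorithm finds a solution of $\mathcal P(Q)$ with optimality gap at most $\gamma$.*

*(ii) If $\gamma<\rho(Q)$, then no such algorithm exists unless P = NP. No randomized one with success probability $2/3$ exists unless NP = RP.*

*Proof* (i) Put $\varepsilon=\gamma-\rho(Q)$ and $G=\operatorname{conv}Q$. Since $G(z)-v_{LP}(-z)$ is bounded, the conjugate $G^*$ has the polytope $-\Lambda$ as its domain. It is continuous there (Rockafellar 1970, Theorem 10.2). Choose a triangulation of $-\Lambda$ with rational nodes $w_l$, and rational numbers $g_l$, such that $|G^*-g_l|\le\varepsilon/2$ on every simplex with node $w_l$. Then $\tilde Q(z):=\max_l(w_lz-g_l)$ is within $\varepsilon/2$ of $G=G^{**}$. Replacing $Q$ by this fixed function gives a linear program, whose solutions have gap at most $\rho(Q)+\varepsilon$.

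(ii) Choose $\varepsilon>0$ and a finitely supported random vector $Z$, with mean $\bar z$, such that

$$Q(\bar z)-\mathbb E[Q(Z)]>\gamma+3\varepsilon.\tag{4}$$

Since $Q$ is nonincreasing and lower semicontinuous, (4) persists if we move the support points slightly upwards and perturb the probabilities slightly. We may thus assume that $Z$ is uniform on a list of rational points $z_1,\dots,z_r$, with repetitions allowed.

On the convex hull of these points, $Q$ is bounded below and lower semicontinuous. Hence, for some $M>0$,

$$Q(z)\ge Q(\bar z)-\varepsilon-M\|z-\bar z\|_2^2\tag{5}$$

on this hull. Put $s^2=\mathbb E\|Z-\bar z\|_2^2$, and fix a rational $\nu\in(0,1)$ with $Ms^2\nu\le\varepsilon$.

Take a Label Cover instance for this $\nu$. Let $X$ consist of all families of probability vectors $x_u$ on $\Sigma$, for $u\in V\cup V'$, such that

$$x_{u',b}=\sum_{a:\,\pi_{uu'}(a)=b}x_{u,a}\qquad\text{for every edge }uu'\text{ and every }b\in\Sigma.$$

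Let $c=0$. For each $u\in V$ and each map $l:\Sigma\to\{1,\dots,r\}$, include one copy of $Q$ with argument $\sum_ax_{u,a}z_{l(a)}$. There are $|V|r^{|\Sigma|}$ copies, where $r$ and $\Sigma$ are fixed. With independent copies $Z_a$ of $Z$, the objective is

$$\mathcal G(x)=\frac1{|V|}\sum_{u\in V}\mathbb E\Big[Q\Big(\sum_ax_{u,a}Z_a\Big)\Big].$$

Put $S(x):=|V|^{-1}\sum_{u\in V}\|x_u\|_2^2$. By (5) and independence,

$$\mathcal G(x)\ge Q(\bar z)-\varepsilon-Ms^2S(x),\qquad x\in X.\tag{6}$$

Suppose that some labeling satisfies all edges. Its indicator vectors form a point of $X$ with objective value $\mathbb E[Q(Z)]$. By (4) and (6), every $x\in X$ with gap at most $\gamma$ then has $Ms^2S(x)>2\varepsilon$, and so $S(x)>\nu$.

Suppose instead that no labeling satisfies more than a fraction $\nu$ of the edges. Given $x\in X$, label each vertex $u$ independently according to $x_u$. Edge $uu'$ is satisfied with probability

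$$\sum_ax_{u,a}\,x_{u',\pi_{uu'}(a)}\ge\|x_u\|_2^2.$$

Averaging over the edges gives $S(x)\le\nu$.

The two cases can now be distinguished. Reject if $X$ is empty. Otherwise run the algorithm, and accept if it returns a point $x\in X$ with $S(x)>\nu$. In the second case this procedure never accepts, which also proves the randomized statement. □

### 3.5 Error bounds and thresholds

**Definition 4** Fix distribution functions $F_1,\dots,F_J$ with finite means, and positive numbers $L_1,\dots,L_J,K$. Let $\mathcal M$ be the class of TU integer recourse models, of any dimension, with the following properties. The $\omega_i$ are independent, each row $i$ has a type $j$ such that $\omega_i$ has distribution $F_j$, and

$$\sum_{i\text{ of type }j}\lambda_i^*\le L_j\quad(j=1,\dots,J),\qquad v_{LP}(e)\le K.$$

Define

$$\Theta:=\max\Big\{\sum_jL_jD_{F_j}(p_j):\ p\in[0,1]^J,\ \sum_jL_jp_j\le K\Big\}.$$

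Every TU model with independent $\omega_i$ lies in such a class. If $K\ge\sum_jL_j$, then the condition involving $K$ is redundant and $\Theta=\sum_jL_j\tau(F_j)$. This is the setting of Theorem 1, where only the $\lambda_i^*$ are used.

**Theorem 2** *(i) For every model in $\mathcal M$ and every $z$,*

$$0\le\bar Q(z)-Q(z)\le\mathbb E[v_{LP}(\zeta)]\le\Theta.$$

*Hence, for any set $X$, every minimizer of $cx+\bar Q(Tx)$ over $X$ has optimality gap at most $\Theta$.*

*(ii) The supremum of $\rho(Q)$ over $\mathcal M$ equals $\Theta$.*

*Proof* (i) Represent each $\omega_i$ as its quantile function evaluated at $U_i$, and use (2). By Lemma 1, the hypothesis of Lemma 2 holds with $r_i=0$ for $(a,b,g)=(\lceil\omega\rceil_z,\xi,0)$ and for $(a,b,g)=(\xi,\lceil\omega\rceil_z,\zeta)$. This gives the first two inequalities.

For the third, let $\lambda=\lambda(\zeta)$ and $t_i=\mathbb E[\lambda_i]/\lambda_i^*$, omitting rows with $\lambda_i^*=0$. Among $[0,1]$-valued random variables with mean $t_i$, the indicator of $\{U_i>1-t_i\}$ has the largest expected product with $\zeta_i(U_i)$, because $\zeta_i$ is nondecreasing. For a row of type $j$ we obtain

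$$\mathbb E[\lambda_i\zeta_i(U_i)]\le\lambda_i^*D_{F_j}(t_i).$$

Put $p_j:=L_j^{-1}\sum_{i\text{ of type }j}\lambda_i^*t_i\in[0,1]$. Since $D_{F_j}$ is concave and vanishes at zero, the rows of type $j$ contribute at most $L_jD_{F_j}(p_j)$ to $\mathbb E[v_{LP}(\zeta)]$. Finally, $\sum_jL_jp_j=\mathbb E[\lambda e]\le K$.

(ii) Part (i) gives $\rho(Q)\le\Theta$. For the converse, let $p$ attain the maximum in Definition 4. Each point $(p_j,D_{F_j}(p_j))$ is a convex combination of two points on the graph of $\delta_{F_j}$. So there are $w_{jl}\ge0$ and $p_{jl}\in[0,1]$, for $l=1,2$, with

$$w_{j1}+w_{j2}=L_j,\qquad\sum_{j,l}w_{jl}p_{jl}\le K,\qquad\sum_{j,l}w_{jl}\delta_{F_j}(p_{jl})=\Theta.$$

For a large integer $m$, round all $w_{jl}$ and $p_{jl}$ down to multiples of $1/m$. Discard the pairs $(j,l)$ for which either becomes zero. For each remaining pair, take a block (3) with $k=mp_{jl}$, distribution $F_j$, and costs multiplied by $w_{jl}$.

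The resulting block-diagonal model lies in $\mathcal M$. By Lemma 3, its nonconvexity is at least

$$\sum_{j,l}w_{jl}\Big(\delta_{F_j}(p_{jl})-\frac1{2\sqrt m}\Big).$$

The profiles are continuous and vanish at zero, so this tends to $\Theta$ as $m\to\infty$. □

In the next theorem the class $\mathcal M$ is fixed. The input consists of $q$, $W$ and the row types of a model in $\mathcal M$, together with rational $c$ and $T$ and a nonempty polytope $X$ given by rational inequalities.

**Theorem 3** *Fix $\mathcal M$ and $\varepsilon>0$.*

*(i) A randomized polynomial-time algorithm finds, with probability at least $2/3$, a point of $X$ with optimality gap at most $\Theta+\varepsilon$.*

*(ii) No such algorithm achieves the gap $\Theta-\varepsilon$ unless NP = RP. No deterministic one does unless P = NP.*

*Proof* (i) Put $L=\sum_jL_j$. For each type, fix a function within $\varepsilon/(4L)$ of $\xi_{F_j}$ in $L^1(0,1)$ that takes finitely many rational values, each on a set of dyadic measure. Let $\xi'$ be the resulting random vector. Since

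$$|v_{LP}(s)-v_{LP}(s')|\le\sum_i\lambda_i^*|s_i-s_i'|,$$

replacing $\xi$ by $\xi'$ changes $\bar Q$ by at most $\varepsilon/4$.

The random function $z\mapsto v_{LP}(\xi'-z)-v_{LP}(-z)$ is bounded by a constant that does not depend on the input. It is also $2L$-Lipschitz in the maximum norm. The set $TX$ lies in a cube whose side has polynomial bit length, so it has an $\varepsilon/(32L)$-net whose cardinality has polynomial logarithm.

By Hoeffding's inequality and a union bound, polynomially many samples of $\xi'$ estimate the mean of this function within $\varepsilon/8$ on the whole net, with probability at least $2/3$. The estimate is then within $\varepsilon/4$ on all of $TX$. Thus the sample average of $v_{LP}(\xi'-z)$ is within $\varepsilon/2$ of $\bar Q$ on $TX$. The sampled model is a linear program of polynomial size. By Theorem 2(i), its solutions have gap at most $\Theta+\varepsilon$.

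(ii) We may assume $\varepsilon\le\Theta$. By Theorem 2(ii), some fixed model in $\mathcal M$ has $\rho(Q)>\Theta-\varepsilon$. Every instance of $\mathcal P(Q)$ is again a model in $\mathcal M$, so Proposition 1(ii) applies. □

## 4 Applications and examples

We now relate these results to higher-order total variations. Derivatives are understood in the weak sense, and $|\Delta|f^{(n)}=\infty$ if $f^{(n)}$ is not a function of bounded variation. We write $\operatorname{osc}G=\sup G-\inf G$, and $\mu_a$ for the unit point mass at $a$.

Let $G$ be bounded, and let $f$ be smooth with all derivatives integrable. Since $\int f^{(n+1)}=0$, integration by parts gives

$$\Big|\int fG^{(n+1)}\Big|=\Big|\int Gf^{(n+1)}\Big|\le\tfrac12\operatorname{osc}(G)\,|\Delta|f^{(n)}.\tag{7}$$

When we apply (7) to a density, we may assume that it is of this kind. Indeed, mollification does not increase $|\Delta|f^{(n)}$ and converges in $L^1$. It also converges uniformly if $|\Delta|f'<\infty$.

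### 4.1 Smooth densities in TU models

For a bounded function $g$ with period one and mean zero, let $g_0=g$, and let $g_{n+1}$ be the periodic primitive of $g_n$ with mean zero.

**Lemma 4** *Let $f\ge0$ be integrable and let $t\in\mathbb R$.*

*(i) If $|\Delta|f'<\infty$, then $\big|\int_t^\infty gf+g_1(t)f(t)\big|\le\frac12\operatorname{osc}(g_2)\,|\Delta|f'$.*

*(ii) If $f'$ is integrable, then $\int_t^\infty gf\le\operatorname{osc}(g_1)\int_t^\infty(-f')^+$.*

*Proof* For (i), apply (7) to $G(x)=g_2(\max\{x,t\})$, for which $G''=g1_{(t,\infty)}+g_1(t)\mu_t$. For (ii), integrate by parts with the nonnegative primitive $g_1-\min g_1$, and drop the nonpositive boundary term. □

Let $\langle x\rangle$ be the distance from $x$ to $\mathbb Z$, and put

$$\varphi(x):=x-\lceil x-\tfrac12\rceil,\qquad H(x):=\tfrac1{384}\big(1-4\langle x\rangle^2\big)^2.$$

Direct differentiation shows that $H$ is twice continuously differentiable, that $H'''=\varphi$, and that

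$$0\le H\le\tfrac1{384},\qquad|H'|\le\tfrac1{124},\qquad H''(x)=\tfrac12\langle x\rangle^2-\tfrac1{24}\in\big[-\tfrac1{24},\tfrac1{12}\big].\tag{8}$$

We have $\lceil x\rceil_\alpha=x+\frac12-\varphi(x-\alpha+\frac12)$. Every square wave is therefore a translate of $\chi(x)=\varphi(x-\theta)-\varphi(x)$, for which $\chi_3(x)=H(x-\theta)-H(x)$.

The function $\chi_1$ is a triangular wave of amplitude $\theta(1-\theta)/2$. It vanishes at the midpoints of the intervals on which $\chi$ is constant, so $\operatorname{osc}\chi_2=\theta(1-\theta)/8$. Hence

$$\tfrac12\operatorname{osc}\chi_{n+1}\le\kappa_n,\qquad(\kappa_0,\kappa_1,\kappa_2):=\big(\tfrac18,\tfrac1{64},\tfrac1{384}\big).\tag{9}$$

For $\theta=1/2$, we have $\max\chi_{n+1}=\kappa_n$ and $\chi_{n+1}(x+\frac12)=-\chi_{n+1}(x)$. The $\kappa_n$ are rescaled Favard constants. For related bounds on distributions modulo one, see Dümbgen and Leuenberger (2008).

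**Theorem 4** *(i) If $F$ has a density $f$ with $|\Delta|f'<\infty$, then for every $t$,*

$$\Big|\delta_F(1-F(t))-\frac{f(t)}8\Big|\le\frac{|\Delta|f'}{64},\qquad\Big|\tau(F)-\frac{\|f\|_\infty}8\Big|\le\frac{|\Delta|f'}{64}.$$

*(ii) Every distribution $F$ with finite variance $\sigma^2$ satisfies*

$$\tau(F)\ge\frac1{4\sqrt{1+48\sigma^2}}.$$

*(iii) For every $F$ with finite mean and every $m$, there is a TU model with $m$ rows, independent marginals $F$ and $\sum_i\lambda_i^*=1$ such that $\rho(Q)\ge\tau(F)-1/\sqrt m$.*

*Proof* (i) For fixed $t$, the supremum of $-\chi_1(t)$ over the square waves is $1/8$. The first inequality follows from Remark 1, Lemma 4(i) and (9). The second follows by taking the supremum over $t$.

(ii) Let $\chi$ be the square wave that equals $1/2$ on $(t,t+\frac12]$. Then

$$\tfrac12\mathbb P(t<\omega\le t+\tfrac12)=\mathbb E[\chi(\omega)1_{\{\omega>t\}}]+\mathbb E[-\chi(\omega)1_{\{\omega>t+1/2\}}]\le2\tau(F).$$

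Subtract from $\omega$ an independent uniform variable on $[0,\frac12]$. The result has variance $\sigma^2+1/48$ and density at most $8\tau(F)$. A density bounded by $M$ has variance at least $1/(12M^2)$, and the claim follows.

(iii) Choose $k\in\{0,\dots,m\}$ with $k/m$ within $1/(2m)$ of a maximizer of $\delta_F$. If $k\ge1$, Lemma 3 gives $\rho(Q)\ge\tau(F)-1/(2m)-1/(2\sqrt m)$. If $k=0$, then $\tau(F)\le1/(2m)$ and any model (3) will do. □

By (ii) and (iii), a number of rows of order $\sigma^2$ already allows nonconvexity of order $1/\sigma$, for every distribution with $\sigma\ge1$.

Now rescale a unimodal density with $|\Delta|f'<\infty$ by a factor $\sigma\to\infty$. By (i), $\tau(F)$ is asymptotic to $|\Delta|f/16$. The best uniform error per unit of $\sum_i\lambda_i^*$ is thus asymptotic to $|\Delta|f/32$. This is half the bound of Theorem 1, and it exceeds the value $|\Delta|f/48$ that van der Laan et al. (2018) obtain for SIR. Their bound therefore cannot be extended to TU models by summing over the rows with weights $\lambda_i^*$, whichever convex approximation is used.

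*Example 1* Let the $\omega_i$ be independent and normal with variance $\sigma^2$. Their means do not affect the profile, so all rows can be treated as one type in computing $\Theta$. Put $L=\sum_i\lambda_i^*>0$ and $K=v_{LP}(e)$. Let $\mathcal I(p)$ be the standard normal density at its $p$-quantile.

The function $\mathcal I$ is concave and $|\Delta|f'<\sigma^{-2}$, so Theorem 4(i) gives

$$\Big|\Theta-\frac L{8\sigma}\,\mathcal I\big(\min\{K/L,\tfrac12\}\big)\Big|\le\frac L{64\sigma^2}.$$

By Lemma 4(ii), the profile is also bounded by the concave function $\mathcal I(\min\{p,\frac12\})/(4\sigma)$. The standard estimate $\mathcal I(p)\le p\sqrt{2\log(1/p)}$ then yields, for every $\sigma>0$,

$$\Theta\le\frac K{4\sigma}\sqrt{2\log(L/K)}\qquad\text{if }K\le L/2.$$

For $\sigma\ge1/5$, Theorem 1 guarantees a gap of $L/(4\sigma\sqrt{2\pi})$.

As an instance, let the second stage minimize the completion time of an activity network with integer event times. Then $L$ is the number of activities, whereas $K$ is the largest number of activities on a single path. Up to a logarithmic factor, the guarantee depends on the depth of the network instead of its size. ◇

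### 4.2 The shifted LP-relaxation

Lemma 2 also gives new bounds for the existing approximation, including bounds for dependent right-hand sides.

**Theorem 5** *Consider a TU integer recourse model.*

*(i) If the $\omega_i$ are independent, then $\|Q-\hat Q\|_\infty\le\mathbb E[v_{LP}(\zeta)]$.*

*(ii) Let $\omega$ have a joint density $f\in C^2(\mathbb R^m)$ with all $\partial_if$ and $\partial_i^2f$ integrable. Put $C_i=\int\sup_{x_i}f\,dx_{-i}$ and $B_i=\int|\partial_i^2f|\,dx$. Then*

$$-\sum_i\lambda_i^*\Big(\frac{C_i}{24}+\frac{B_i}{124}\Big)\le Q-\hat Q\le\sum_i\lambda_i^*\Big(\frac{C_i}{12}+\frac{B_i}{124}\Big)$$

*and*

$$\|Q-\hat Q\|_\infty\le\frac18\int v_{LP}\big((-\nabla f(x))^+\big)\,dx.$$

*Proof* We apply Lemma 2 with $\{a,b\}=\{\lceil\omega\rceil_z,\ \omega+e/2\}$, in both orders.

(i) Use the quantile representation of $\omega$. Since $x+\frac12=\int_0^1\lceil x\rceil_\beta\,d\beta$, the difference $a_i-b_i$ is an average of square waves evaluated at $\omega_i$. Its tail integrals are bounded by the profile, so we may take $g=\zeta$ and $r_i=0$.

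(ii) Take $U=\omega$. The function $\lceil x_i\rceil_{z_i}-x_i-\frac12$ is a translate of $-H'''$. By Lemma 4(i) and (8), on almost every line in direction $i$, its tail integrals against $f$ lie between

$$-\frac{\sup_{x_i}f}{24}-\frac1{124}\int|\partial_i^2f|\,dx_i\qquad\text{and}\qquad\frac{\sup_{x_i}f}{12}+\frac1{124}\int|\partial_i^2f|\,dx_i.$$

This gives the first claim, with $g=0$. For the second, take $g=(-\nabla f)^+/(8f)$ where $f>0$, and note that $\nabla f=0$ where $f=0$. Since $\operatorname{osc}H''=1/8$, Lemma 4(ii) gives the hypothesis with $r_i=0$. □

On every class $\mathcal M$, the shifted LP-relaxation thus has gap at most $2\Theta$. For independent marginals that satisfy the smoothness assumptions of (ii), Theorem 4(i) shows that its gap is also at most

$$\sum_i\lambda_i^*\big(\tau(F_i)+|\Delta|f_i'/31\big),$$

where $F_i$ and $f_i$ are the distribution and density of $\omega_i$. For such densities of growing scale, it is therefore asymptotically optimal among guarantees that use only the $\lambda_i^*$.

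### 4.3 Simple integer recourse

In SIR models, no recourse variable is shared between rows, and higher-order total variations are much more effective. To see this we bound the optimality gap directly, without passing through $\|Q-\hat Q\|_\infty$.

**Theorem 6** *(i) Consider an SIR model in which $X$ is convex and each $\omega_i$ has a density $f_i$. Every minimizer of $cx+\hat Q(Tx)$ over $X$ has optimality gap at most*

$$\sum_iq_i\min\Big\{\frac{|\Delta|f_i}8,\ \frac{|\Delta|f_i'}{64},\ \frac{|\Delta|f_i''}{384}\Big\}.$$

*(ii) Let $n=0,1,2$, and let $B>0$ be at most $4$, $16$, $128$, respectively. For every $\gamma\in[0,\kappa_nB)$ there is a smooth density $f$ with $|\Delta|f^{(n)}\le B$ and the following property. Unless P = NP, no polynomial-time algorithm guarantees a gap of at most $\gamma\sum_iq_i$ for SIR models in which all marginal densities equal $f$ and $X$ is a polytope.*

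*Proof* (i) The function $\hat Q$ is differentiable. A minimizer $\hat x$ therefore satisfies

$$c(x-\hat x)+\nabla\hat Q(T\hat x)\,T(x-\hat x)\ge0,\qquad x\in X.$$

Both $Q$ and $\hat Q$ are separable, and $q\ge0$ by assumption (ii) of Sect. 1. It thus suffices to prove, for one row with $q=1$ and for $n=0,1,2$, that

$$Q(z)+d\,\hat Q'(z)-Q(z+d)\le\kappa_n|\Delta|f^{(n)},\qquad z,d\in\mathbb R.\tag{10}$$

By translation we may take $z=1/2$, and by continuity we may take $d\notin\mathbb Z$. The left-hand side is then $\int\psi f$, where

$$\psi(x)=\lceil x-\tfrac12\rceil^+-\lceil x-d-\tfrac12\rceil^+-d\,1_{\{x>0\}}.$$

Let $\chi(x)=\varphi(x-d)-\varphi(x)$. Then $\psi=\chi$ for $x>\max\{0,d-\frac12\}$. By (7), it suffices to find $G$ with

$$G^{(n+1)}\ge\psi,\qquad\operatorname{osc}G\le2\kappa_n.\tag{11}$$

*Case 1: $|d|\ge1/2$.* If $d>0$, put $t=d-\frac12$. Then $\psi=0$ on $(-\infty,0]$, and $\psi\le\lfloor d\rfloor-d<0$ on $(0,t]$. If $d<0$, put $t=d+\frac12$. Then $\psi=0$ on $(-\infty,t]$, and $\psi\le-1\le\chi$ on $(t,0]$. In both cases $\psi\le\chi1_{(t,\infty)}$, and $\chi$ changes from positive to negative at $t$.

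Consider the interval between the midpoints of the two constant pieces of $\chi$ that meet at $t$. On it, $\chi_1\ge0$, and $\chi_2$ increases from its minimum to its maximum. So it contains a point $a$ with $\chi_2(a)=0$ and $\chi_1(a)\ge0$. The sign of $\chi$ between $a$ and $t$ gives $\chi1_{(t,\infty)}\le\chi1_{(a,\infty)}$.

Take $G(x)=\chi_{n+1}(\max\{x,a\})$. Then $G^{(n+1)}$ equals $\chi1_{(a,\infty)}$ if $n=0$, and $\chi1_{(a,\infty)}+\chi_1(a)\mu_a$ if $n=1,2$. With (9), this proves (11).

*Case 2: $|d|<1/2$.* Now $\psi=\chi1_{(0,\infty)}$ and $\chi_1(0)=d^2/2$. For $n=0,1$, the same $G$ works with $a=0$.

For $n=2$, the quadratic Taylor polynomial of $\chi_3(x)=H(x-d)-H(x)$ at zero is $c_0+\frac{d^2}4(x-b)^2$, where

$$b=\frac{4d^2-1}{12d},\qquad c_0=\frac1{384}\Big(\frac{(1-4d^2)^2}3-1\Big)\in[-\kappa_2,0].$$

Define

$$G(x)=c_0+\frac{d^2}4\big((x-b)^+\big)^2+1_{\{x>0\}}\Big(\chi_3(x)-c_0-\frac{d^2}4(x-b)^2\Big).$$

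Then $G'''=\psi+\frac{d^2}2\mu_b\ge\psi$. We show that $|G|\le\kappa_2$, using $|\chi_3|\le\kappa_2$.

If $d>0$, then $b<0$. The function $G$ equals $c_0$ up to $b$, increases to $\chi_3(0)$ on $[b,0]$, and equals $\chi_3$ afterwards. The bound follows.

If $d<0$, then $b>0$, and $G=c_0$ on $(-\infty,0]$ and $G=\chi_3$ on $[b,\infty)$. For $x\in[0,b]$, put

$$r=1-4d^2-12|d|x\in[0,1],\qquad w=4\langle x\rangle^2\in[0,1].$$

Then $G(x)=\chi_3(x)-r^2/576\le\kappa_2$. From $\langle x-d\rangle\le\langle x\rangle+|d|$ and $\langle x\rangle\le x$ we get $1-4\langle x-d\rangle^2\ge(r-w)^+$. Therefore

$$384\,G(x)+1\ge\big((r-w)^+\big)^2+2w-w^2-\tfrac23r^2.$$

The first three terms on the right sum to $r^2+2w(1-r)$ if $w\le r$, and to at least $w\ge r^2$ otherwise. Hence $G(x)\ge-\kappa_2$, and (10) is proved.

(ii) Lemma 3 with $m=k=1$ gives $\rho(Q)\ge\int\chi f$ for one SIR row and any square wave $\chi$. By Proposition 1(ii), it suffices to find $f$ with $|\Delta|f^{(n)}\le B$ and $\int\chi f>\gamma$.

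Take $\theta=1/2$ and $g(x)=1+\frac B2\chi_n(x-s)$. Since $\|\chi_n\|_\infty$ equals $\frac12,\frac18,\frac1{64}$ for $n=0,1,2$, the restriction on $B$ ensures $g\ge0$. In each period, $g^{(n)}$ has jumps $B/2$ and $-B/2$, half a period apart. Integrating by parts $n+1$ times, and choosing $s$ so that the jumps fall on the appropriate extrema of $\chi_{n+1}$, gives $\int_0^1\chi g=\kappa_nB$.

Mollify $g$ and mix it slightly with the constant one. We obtain a smooth periodic $g\ge0$ with mean one such that

$$\int_0^1|g^{(n+1)}|<B,\qquad\int_0^1\chi g>\gamma.$$

Let $w$ be a smooth density with compact support, and let $f$ be the density proportional to $g(x)w(x/N)$. As $N\to\infty$, the Leibniz rule and periodic averaging show that $|\Delta|f^{(n)}$ and $\int\chi f$ converge to these two integrals. Any sufficiently large $N$ will do. □

*Example 2* A normal density with variance $\sigma^2$ has $|\Delta|f''=(2+8e^{-3/2})/(\sqrt{2\pi}\,\sigma^3)$. For SIR with convex $X$, the shifted LP-relaxation therefore has gap at most

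$$\frac1{254\,\sigma^3}\sum_iq_i.$$

The bound of van der Laan et al. (2018) recalled in Sect. 2 gives a guarantee above $\sum_iq_i/(31\sigma)$. For TU models with the same independent marginals, the threshold per unit of $\sum_i\lambda_i^*$ is asymptotic to $1/(8\sqrt{2\pi}\,\sigma)$. The two classes of models thus differ by at least two orders in $\sigma$. ◇

## 5 Conclusion

For TU integer recourse with independent right-hand sides, the worst-case nonconvexity has an exact expression in the marginal distributions and the bounds on the dual multipliers. The envelope approximation attains it. With fixed marginals and a polytope as first-stage region, no randomized polynomial-time method has a smaller worst-case optimality gap unless NP = RP. Higher-order total variations cannot improve the order of this worst case, although they do so for SIR models with a convex first stage.

Three questions are left open. Our lower bounds let the recourse matrix grow, so a particular small matrix may admit a better approximation, and the best bound for each fixed number of rows is unknown. For dependent right-hand sides we have only the upper bounds of Theorem 5. Finally, Proposition 1 identifies $\rho(Q)$ as the threshold for copies of any mixed-integer recourse function, but we have no explicit formula for its worst case beyond the TU setting.

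## References

- Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J ACM* 45:501–555
- Aubin JP, Ekeland I (1976) Estimates of the duality gap in nonconvex optimization. *Math Oper Res* 1:225–245
- Bellare M, Rogaway P (1995) The complexity of approximating a nonlinear program. *Math Program* 69:429–441
- Cook W, Gerards AMH, Schrijver A, Tardos É (1986) Sensitivity theorems in integer linear programming. *Math Program* 34:251–264
- Dümbgen L, Leuenberger C (2008) Explicit bounds for the approximation error in Benford's law. *Electron Commun Probab* 13:99–112
- Dyer M, Stougie L (2006) Computational complexity of stochastic programming problems. *Math Program* 106:423–432
- Guruswami V, Raghavendra P, Saket R, Wu Y (2016) Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans Algorithms* 12, Article 6
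- Hanasusanto GA, Kuhn D, Wiesemann W (2016) A comment on "Computational complexity of stochastic programming problems". *Math Program* 159:557–569
- Klein Haneveld WK, Stougie L, van der Vlerk MH (2006) Simple integer recourse models: convexity and convex approximations. *Math Program* 108:435–473
- Kryeziu A (2026) Residual centering and error bounds for convex approximation of mixed-integer recourse. arXiv:2608.00245
- Müller A, Scarsini M (2006) Stochastic order relations and lattices of probability measures. *SIAM J Optim* 16:1024–1043
- Ogryczak W, Tamir A (2003) Minimizing the sum of the k largest functions in linear time. *Inf Process Lett* 85:117–122
- Raz R (1998) A parallel repetition theorem. *SIAM J Comput* 27:763–803
- Rockafellar RT (1970) *Convex analysis*. Princeton University Press, Princeton
- Romeijnders W, van der Vlerk MH, Klein Haneveld WK (2015) Convex approximations for totally unimodular integer recourse models: a uniform error bound. *SIAM J Optim* 25:130–158
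- Romeijnders W, Schultz R, van der Vlerk MH, Klein Haneveld WK (2016a) A convex approximation for two-stage mixed-integer recourse models with a uniform error bound. *SIAM J Optim* 26:426–447
- Romeijnders W, van der Vlerk MH, Klein Haneveld WK (2016b) Total variation bounds on the expectation of periodic functions with applications to recourse approximations. *Math Program* 157:3–46
- Romeijnders W, Morton DP, van der Vlerk MH (2017) Assessing the quality of convex approximations for two-stage totally unimodular integer recourse models. *INFORMS J Comput* 29:211–231
- Schultz R (1993) Continuity properties of expectation functions in stochastic integer programming. *Math Oper Res* 18:578–589
- Udell M, Boyd S (2016) Bounding duality gap for separable problems with linear constraints. *Comput Optim Appl* 64:355–378
- van der Laan N, Romeijnders W (2021) A loose Benders decomposition algorithm for approximating two-stage mixed-integer recourse models. *Math Program* 190:761–794
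- van der Laan N, Romeijnders W, van der Vlerk MH (2018) Higher-order total variation bounds for expectations of periodic functions and simple integer recourse approximations. *Comput Manag Sci* 15:325–349
- van der Vlerk MH (1995) Stochastic programming with integer recourse. PhD thesis, University of Groningen
- van der Vlerk MH (2004) Convex approximations for complete integer recourse models. *Math Program* 99:297–310
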